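\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\textsf{\upshape P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gfrak}{\mathfrak{g}}
\newcommand{\lopt}{\widehat\lambda}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\sint}{\mathbin{\bullet}}
\newcommand{\indicator}[1]{\mathbf{1}_{#1}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of the \v{C}ern\'y--Ruf integrability theorem]
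{A short proof of the \v{C}ern\'y--Ruf integrability theorem for local utility maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an instantaneously arbitrage-free semimartingale and a utility function with negative second derivative at zero and reasonable asymptotic elasticity, whose local expected utility never equals $+\infty$. \v{C}ern\'y and Ruf have shown that a predictable local optimizer then exists, and that it integrates the semimartingale if its cumulative local expected utility is finite. Their theorem also covers predictable utility functions that obey locally uniform bounds. This note gives a short proof of the whole theorem. Integrability is obtained without first-order conditions, by comparing the optimizer with one half of itself through a single scalar inequality. Existence takes one application of Fatou's lemma and a measurable selection.
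\end{abstract}

\maketitle

\section{Introduction}

In portfolio choice with semimartingale returns $R$, a candidate strategy is often found by solving a finite-dimensional concave problem separately for each $(\omega,t)$. The candidate can be traded only if it is an integrand for $R$. A theorem of \v{C}ern\'y and Ruf \cite[Theorem~4.5]{CR} deduces this property from the optimal values of the pointwise problems. The purpose of this note is to give a short, self-contained proof of that theorem.

The pointwise objective is the local expected utility $\gfrak(\lambda)$. Informally, this is the rate at which a position $\lambda\in\R^d$ earns expected utility when each increment of its gains is evaluated by a concave function $g$. The notion is due to Kallsen \cite{Ka}. For particular functions $g$, it has been maximized in L\'evy models by Kardaras \cite{Kar} and Nutz \cite{Nu}, and in general semimartingale models by Goll and Kallsen \cite{GK} and Karatzas and Kardaras \cite{KK}, among others.

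For monotone quadratic utility and instantaneously arbitrage-free $R$ with independent increments, \v{C}ern\'y, Ruf, and Schweizer \cite{CRS} showed that two properties of a maximizer $\lopt$ are equivalent: (i) its cumulative local expected utility is finite; (ii) it integrates $R$. The theorem in \cite{CR} gives the existence of $\lopt$ and the implication from (i) to (ii) for every instantaneously arbitrage-free semimartingale. It assumes $g''(0)<0$, $\gfrak<\infty$, and the reasonable asymptotic elasticity (RAE) condition of Kramkov and Schachermayer \cite{KS} and Schachermayer \cite{Sch}. When $g$ depends on $(\omega,t)$, RAE is replaced by locally uniform bounds on $g$ near zero and in the tails.

The proof below condenses these bounds on $g$ into the inequality
\begin{equation}\label{eq:key}
z^2\wedge1+\abs*{z\indicator{\abs{z}\leq1}-\frac{g(z)}{g'(0)}}
\leq K\bigl(2g(z)-g(2z)\bigr),\qquad 2z\in\dom g,
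\end{equation}
with $K$ locally bounded. The functions $z^2\wedge1$ and $z\indicator{\abs{z}\leq1}$ are the ones that appear in the classical description of stochastic integrands. The right-hand side involves only values of $g$, so on passing to drift rates it becomes $K(2\gfrak(\lambda)-\gfrak(2\lambda))$. At $\lambda=\lopt/2$ this is at most $K\gfrak(\lopt)$, simply because $\lopt/2$ is no better than $\lopt$. Hence (i) makes $\lopt/2$ an integrand, and with it $\lopt$.

In \cite{CR}, the corresponding estimate comes from a first-order condition at $\lopt$ (Lemma~C.8 there), which calls for a second-order theory of one-sided derivatives (Appendix~B) and a calculus on L\'evy triplets (Subsection~C.1). None of these is needed here, since $\gfrak$ is never differentiated. For existence, one passage to the limit along a normalised maximizing sequence replaces the separate study of the semi-continuity, asymptotic slopes, and lineality space of $\gfrak$ (Lemmas~C.5--C.7). The argument also gives slightly more: under the same assumptions, (i) implies that every predictable strategy with non-negative local expected utility integrates $R$.

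Several ingredients are borrowed. The reduction to the classical description of integrands follows \cite{CRS,CR}; see also \cite{KK}. The elementary bounds \eqref{eq:lower} and \eqref{eq:middle}, the use of a finite basis to build an integrable majorant, and the selection step are taken from \cite{CR} and reproved below. Extracting an arbitrage from an unbounded sequence of portfolios is a standard device; compare \cite[Section~3.1]{FS} and \cite{Kar,Nu}. That asymptotic elasticity can be expressed by comparing utilities at proportional arguments goes back to \cite[Lemma~6.3]{KS}. Beyond basic facts on semimartingale characteristics, we quote two textbook results, Propositions~\ref{P:sel} and~\ref{P:int}. Neither concerns utility, and the original proof uses both.

Section~\ref{S:2} recalls the setting of \cite{CR}. Section~\ref{S:3} constructs the local optimizer. Section~\ref{S:4} states and proves the theorem.

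\section{Setup}\label{S:2}

All processes are defined on a finite time interval $[0,T]$. Positions $\lambda\in\R^d$ are row vectors and jumps $x\in\R^d$ are column vectors.

\subsection{Local utility functions}

\begin{definition}
A \emph{local utility function} is a predictable function $g:\R\to[-\infty,\infty)$ that for each $(\omega,t)$ is concave, non-decreasing, and upper semi-continuous, and has a Peano expansion
\begin{equation}\label{eq:Peano}
g(z)=az-\tfrac12\theta z^2+o(z^2),\qquad z\to0.
\end{equation}
\end{definition}

We fix such a $g$, keep the abbreviations $a=g'(0)$ and $\theta=-g''(0)$, and let $\dom g=\{g>-\infty\}$. As $g$ is non-decreasing, $\theta>0$ forces $a>0$. Concavity and $g(0)=0$ give
\begin{equation}\label{eq:concave}
g(z)\leq az,\qquad g(\abs{z})\leq\abs{g(z)},\qquad g(yz)\leq yg(z),\qquad z\in\R,\ y\geq1.
\end{equation}
The limits $g'(\pm\infty)=\lim_{z\to\pm\infty}g(z)/z$ exist and satisfy $0\leq g'(\infty)\leq a\leq g'(-\infty)\leq\infty$.

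\subsection{Semimartingale characteristics}

Let $R$ be an $\R^d$-valued semimartingale and $L(R)$ the vector space of predictable processes that integrate it. Put $\tr(z)=z\indicator{\abs{z}\leq1}$ for $z\in\R$, and let $\tr$ act on vectors componentwise. We denote by $(b,c,F)$ the differential characteristics of $R$ for the truncation $\tr$, relative to a predictable, non-decreasing, locally integrable process $A$; see \cite[II.2.9]{JS}. Thus $c$ is positive semi-definite and $F$ integrates $\abs{x}^2\wedge1$. We write $X\sint A_T=\int_0^TX_t\,\dd A_t$. Statements that depend on $(\omega,t)$ are meant to hold outside a $(\P\times A)$-null set.

\subsection{Instantaneous absence of arbitrage}

For each $(\omega,t)$, the null positions form the linear space
\[
\Null=\Bigl\{u\in\R^d:\ uc=0,\quad F(ux\neq0)=0,\quad ub=\int u\tr(x)F(\dd x)\Bigr\}.
\]

\begin{definition}\label{D:INA}
The process $R$ is \emph{instantaneously arbitrage-free} if $\Null$ contains every $u\in\R^d$ with
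\begin{equation}\label{eq:arb}
uc=0,\qquad F(ux<0)=0,\qquad ub-\int u\tr(x)F(\dd x)\geq0.
\end{equation}
\end{definition}

This restates \cite[Definition~2.5]{CR}. Of the two alternatives allowed there, the first is excluded by the last inequality in \eqref{eq:arb}, and the second says that $u\in\Null$.

\subsection{Local expected utility}

The \emph{local expected utility} of $\lambda\in\R^d$ is
\begin{equation}\label{eq:locutil}
\gfrak(\lambda)=a\lambda b-\frac{\theta}{2}\lambda c\lambda^\top
+\int\bigl(g(\lambda x)-a\lambda\tr(x)\bigr)F(\dd x),
\end{equation}
where the integral is $-\infty$ whenever the negative part of the integrand is not integrable. The integrand is $O(\abs{x}^2)$ near the origin and $F$ is finite away from it, so this agrees with the convention in \cite[(2.4)]{CR}. The function $\gfrak$ vanishes at zero and is invariant under translation by $\Null$. By Fubini's theorem for kernels it is $\mathcal P\otimes\mathcal B(\R^d)$-measurable, with $\mathcal P$ the predictable $\sigma$-field. A \emph{local optimizer} is a process $\lopt$ with $\gfrak(\lopt)=\sup_{\lambda\in\R^d}\gfrak(\lambda)$. The notation $\gfrak<\infty$ means that $\gfrak(\lambda)<\infty$ for every $\lambda$.

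\section{Existence of predictable local optimizers}\label{S:3}

Predictability will come from the measurable projection and selection theorems.

\begin{proposition}[{\cite[Theorems~III.22 and~III.23]{CV}}]\label{P:sel}
Let $(E,\mathcal E,\mu)$ be a complete $\sigma$-finite measure space and $G\in\mathcal E\otimes\mathcal B(\R^d)$. Then the projection of $G$ onto $E$ belongs to $\mathcal E$, and on this projection there is an $\mathcal E$-measurable $\R^d$-valued map whose graph lies in $G$.
\end{proposition}

\begin{proposition}\label{P:exist}
Suppose $g''(0)<0$, $R$ is instantaneously arbitrage-free, $\gfrak<\infty$, and $g$ satisfies the Inada condition
\begin{equation}\label{eq:Inada}
g'(\infty)=0,\qquad g'(-\infty)=\infty.
\end{equation}
Then there is a predictable local optimizer.
\end{proposition}

\begin{proof}
Fix $(\omega,t)$. We first show that $S=\sup_\lambda\gfrak(\lambda)\in[0,\infty]$ is attained. If $S=0$, it is attained at zero. Otherwise, choose $\lambda_n\in\Null^\perp$ with $0<\gfrak(\lambda_n)\to S$, and write $\lambda_n=r_nu_n$ with $r_n=1\vee\abs{\lambda_n}$. After passing to a subsequence, $r_n\to r\in[1,\infty]$ and $u_n\to u\in\Null^\perp$. We have
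\begin{equation}\label{eq:scaled}
0<\frac{\gfrak(\lambda_n)}{r_n}=au_nb-\frac{\theta}{2}r_nu_ncu_n^\top+\int f_n\,\dd F,
\qquad f_n(x)=\frac{g(r_nu_nx)}{r_n}-au_n\tr(x).
\end{equation}

The functions $f_n$ have a common integrable majorant. On the cube $Q=[-1,1]^d$ they are non-positive by \eqref{eq:concave}. To bound them off $Q$, select from the vectors $\lambda_n$ a basis $e_1,\dots,e_j$ of their span. The $u_n$ have bounded coordinates in this basis, so $\abs{u_nx}\leq C\max_i\abs{e_ix}$ for some $C\geq1$ and all $n$ and $x$. Monotonicity and \eqref{eq:concave} yield
\[
\frac{g(r_nu_nx)}{r_n}\leq C\max_i g(\abs{e_ix})\leq C\max_i\abs{g(e_ix)}.
\]
Since $F(Q^c)<\infty$, $\tr$ is bounded, and each $\gfrak(e_i)$ is finite, the function $C\max_i\abs{g(e_ix)}+a\sqrt d$ is an integrable majorant on $Q^c$. Fatou's lemma therefore gives
\begin{equation}\label{eq:Fatou}
\limsup_n\int f_n\,\dd F\leq\int\limsup_nf_n\,\dd F<\infty.
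\end{equation}

If $r<\infty$, then \eqref{eq:scaled}, \eqref{eq:Fatou}, and the upper semi-continuity of $g$ show that $S/r\leq\gfrak(ru)/r$. Hence $ru$ is a maximizer.

Suppose $r=\infty$, so that $\abs{u}=1$. By \eqref{eq:scaled} and \eqref{eq:Fatou}, the sequence $r_nu_ncu_n^\top$ is bounded, whence $uc=0$, and
\begin{equation}\label{eq:limit}
0\leq aub+\int\limsup_nf_n\,\dd F.
\end{equation}
Because $g(r_nu_nx)\leq g(r_n\abs{x})$ and $g'(\infty)=0$, we have $\limsup_nf_n(x)\leq-au\tr(x)$ for all $x$. Because $g'(-\infty)=\infty$, we have $f_n(x)\to-\infty$ whenever $ux<0$. Thus \eqref{eq:limit} supplies the other two conditions in \eqref{eq:arb}. It follows that $u\in\Null\cap\Null^\perp=\{0\}$, which contradicts $\abs{u}=1$.

Finally, apply Proposition~\ref{P:sel} to the completion of $\mathcal P$ under the $\sigma$-finite measure $\P\times A$. For $y\in\R$, the set $\{S>y\}$ is the projection of $\{\gfrak>y\}$, so $S$ is measurable. The set $\{\gfrak=S\}$ is then product measurable, and almost all of its sections are non-empty. A measurable selection from it agrees almost everywhere with a predictable process, which is the required optimizer.
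\end{proof}

\section{Integrability of the local optimizer}\label{S:4}

For $\lambda\in\R^d$, consider the truncated second and first moment rates
\[
v(\lambda)=\lambda c\lambda^\top+\int\bigl((\lambda x)^2\wedge1\bigr)F(\dd x),
\qquad
m(\lambda)=\lambda b+\int\bigl(\tr(\lambda x)-\lambda\tr(x)\bigr)F(\dd x).
\]
Both are finite, and $m$ does not depend on which truncation function on $\R^d$ is used to define $b$. They give the classical description of $L(R)$.

\begin{proposition}[{\cite[Theorem~III.6.30]{JS}}]\label{P:int}
An $\R^d$-valued predictable process $\zeta$ belongs to $L(R)$ if and only if $\bigl(v(\zeta)+\abs{m(\zeta)}\bigr)\sint A_T<\infty$ almost surely.
\end{proposition}

The assumptions of the theorem involve the tangents to $g$. For $z\in\dom g$, let
\[
k(z)=\begin{cases}zg'_-(z),&z\geq0,\\ zg'_+(z),&z<0,\end{cases}
\qquad\qquad q(z)=g(z)-k(z),
\]
and let $q=\infty$ outside $\dom g$. Thus $q(z)$ is the height at which a tangent at $z$ meets the vertical axis. The next lemma compares it with the height at which a secant does so.

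\begin{lemma}\label{L:secant}
For $z\in\dom g$ and $0<s<1$,
\[
0\leq q(sz)\leq\frac{g(sz)-sg(z)}{1-s}\leq q(z).
\]
\end{lemma}

\begin{proof}
The function $\varphi(y)=g(yz)$ is finite and concave on $[0,1]$, with $\varphi(0)=0$ and $q(yz)=\varphi(y)-y\varphi'_-(y)$ for $0<y\leq1$. Let $p$ be the slope of its chord over $[s,1]$. The fraction in the statement equals both $\varphi(s)-sp$ and $\varphi(1)-p$. The claim now follows from $\varphi(s)/s\geq\varphi'_-(s)\geq p\geq\varphi'_-(1)$.
\end{proof}

The following is \cite[Theorem~4.5]{CR}, with the second half of \ref{T.ii} added.

\begin{theorem}\label{T}
Let $R$ be instantaneously arbitrage-free, $g''(0)<0$, and $\gfrak<\infty$. Assume that for some predictable processes $\alpha>0$, $\beta>0$, $\gamma\geq1$, and $\delta\geq1$ one has
\begin{gather}
-2\alpha\in\dom g,\label{eq:H1}\\
\beta z^2\leq q(z)\quad\text{and}\quad g'(0)z-g(z)\leq\gamma q(z),\qquad\abs{z}\leq\alpha,\label{eq:H2}\\
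\abs{g(z)}\leq\delta q(z),\qquad\abs{z}>\alpha,\label{eq:H3}\\
\frac1\alpha,\quad\frac1\beta,\quad\frac{\gamma+\delta}{g'(0)}\quad\text{are locally bounded.}\label{eq:H4}
\end{gather}
Then there is a predictable local optimizer, and for any such optimizer $\lopt$, the condition
\begin{enumerate}[label=(\roman*)]
\item\label{T.i} $\gfrak(\lopt)\sint A_T<\infty$ almost surely
\end{enumerate}
implies that
\begin{enumerate}[label=(\roman*),start=2]
\item\label{T.ii} $\lopt$ integrates $R$, as does every predictable $\zeta$ with $\gfrak(\zeta)\geq0$.
\end{enumerate}

For time-constant deterministic $g$, it suffices to assume, in place of \eqref{eq:H1}--\eqref{eq:H4}, the RAE condition
\begin{equation}\label{eq:RAE}
\left(\inf\dom g>-\infty\quad\text{or}\quad\liminf_{z\downarrow-\infty}\frac{k(z)}{g(z)}>1\right)
\qquad\text{and}\qquad\limsup_{z\uparrow\infty}\frac{k(z)}{g(z)}<1.
\end{equation}
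In that case \eqref{eq:H1}--\eqref{eq:H4} hold with constants $\alpha$, $\beta$, $\gamma$, and $\delta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the scalar inequality.}
Let $z\in\dom g$. By \eqref{eq:H2}, together with Lemma~\ref{L:secant} for $s=\alpha/\abs{z}$ if $\abs{z}>\alpha$,
\begin{equation}\label{eq:lower}
\beta(z^2\wedge\alpha^2)\leq q(z).
\end{equation}
By \eqref{eq:H2}, \eqref{eq:H3}, and $g(z)\leq az$,
\begin{equation}\label{eq:middle}
\abs*{z\indicator{\abs{z}\leq\alpha}-\frac{g(z)}{a}}\leq\frac{\gamma+\delta}{a}\,q(z).
\end{equation}
Both $z^2\wedge1$ and $\abs{\tr(z)-z\indicator{\abs{z}\leq\alpha}}$ are at most $(1\vee\alpha^{-2})(z^2\wedge\alpha^2)$. For the latter, note that it vanishes unless $1<\abs{z}\leq\alpha$, where it is at most $z^2$, or $\alpha<\abs{z}\leq1$, where it is at most $1$. Adding these bounds, we get
\[
z^2\wedge1+\abs*{\tr(z)-\frac{g(z)}{a}}\leq Kq(z),
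\qquad K=\frac{2(1\vee\alpha^{-2})}{\beta}+\frac{\gamma+\delta}{a},
\]
and $K$ is locally bounded by \eqref{eq:H4}. If $2z\in\dom g$, then Lemma~\ref{L:secant} at the point $2z$ with $s=1/2$ gives $q(z)\leq2g(z)-g(2z)$. This proves \eqref{eq:key}.

\smallskip
\emph{Step 2: existence.}
Suppose $g(z)/z$ has a finite limit $\ell$ at one end of the real line. Divide \eqref{eq:key} by $\abs{z}$ and let $z$ tend to that end. The left-hand side tends to $\abs{\ell}/a$ and the right-hand side to zero, so $\ell=0$. Since $g'(\infty)$ is finite and $g'(-\infty)\geq a>0$, the Inada condition \eqref{eq:Inada} follows. Proposition~\ref{P:exist} now provides a predictable local optimizer.

\smallskip
\emph{Step 3: integrability.}
Divide \eqref{eq:key} by $z^2$ and let $z\to0$. By \eqref{eq:Peano},
\begin{equation}\label{eq:zero}
1+\frac{\theta}{2a}\leq K\theta,\qquad\text{and in particular}\qquad\frac1a\leq2K.
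\end{equation}
Let $\zeta$ be predictable with $\gfrak(\zeta)\geq0$. This includes $\zeta=\lopt$, because $\gfrak(0)=0$. Put $\lambda=\zeta/2$. As $\gfrak(2\lambda)$ is finite, its integrand in \eqref{eq:locutil} is $F$-integrable, and $2\lambda x\in\dom g$ for $F$-almost all $x$. Adding the non-negative function $2g(\lambda x)-g(2\lambda x)$ to this integrand gives twice the integrand of $\gfrak(\lambda)$. Hence
\[
2\gfrak(\lambda)-\gfrak(2\lambda)=\theta\lambda c\lambda^\top+\int\bigl(2g(\lambda x)-g(2\lambda x)\bigr)F(\dd x)\geq0.
\]
In particular, $0\leq\gfrak(\lambda)\leq\gfrak(\lopt)<\infty$, and we may subtract to find
\[
m(\lambda)-\frac{\gfrak(\lambda)}{a}=\frac{\theta}{2a}\lambda c\lambda^\top+\int\Bigl(\tr(\lambda x)-\frac{g(\lambda x)}{a}\Bigr)F(\dd x).
\]
Now use \eqref{eq:zero} for the coefficients of $\lambda c\lambda^\top$ and \eqref{eq:key} with $z=\lambda x$ under the integrals. This yields
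\[
v(\lambda)+\abs*{m(\lambda)-\frac{\gfrak(\lambda)}{a}}
\leq K\bigl(2\gfrak(\lambda)-\gfrak(2\lambda)\bigr)\leq2K\gfrak(\lambda),
\]
and therefore, since $1/a\leq2K$,
\begin{equation}\label{eq:final}
v(\lambda)+\abs{m(\lambda)}\leq4K\gfrak(\lambda)\leq4K\gfrak(\lopt).
\end{equation}
As $K$ is locally bounded, \ref{T.i} and Proposition~\ref{P:int} give $\lambda\in L(R)$. Thus $\zeta=2\lambda\in L(R)$, which is \ref{T.ii}.

\smallskip
\emph{Step 4: time-constant deterministic $g$.}
Assume \eqref{eq:RAE}. Lemma~\ref{L:secant} with $s=1/2$ and \eqref{eq:Peano} show that, as $z\to0$,
\[
q(z)\geq2g(z/2)-g(z)=\tfrac14\theta z^2+o(z^2),
\qquad az-g(z)=\tfrac12\theta z^2+o(z^2).
\]
So \eqref{eq:H1} and \eqref{eq:H2} hold with $\beta=\theta/8$, $\gamma=8$, and a small constant $\alpha>0$. Then \eqref{eq:lower} holds as well, since it was derived from \eqref{eq:H2} alone.

Because $g(z)$ has the sign of $z$, condition \eqref{eq:RAE} provides constants $\varepsilon>0$ and $M>\alpha$ such that $q(z)\geq\varepsilon\abs{g(z)}$ for all $z\in\dom g$ with $\abs{z}>M$. (If $\inf\dom g>-\infty$, take $M$ so large that no such $z$ is negative.) For $z\in\dom g$ with $\alpha<\abs{z}\leq M$, apply Lemma~\ref{L:secant} with $s=\alpha/M$. Since $\abs{sz}\leq\alpha$, it gives, with \eqref{eq:concave} and \eqref{eq:lower},
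\[
s\abs{g(z)}\leq q(z)+\abs{g(sz)}\leq q(z)+\abs{g(-\alpha)}
\leq\left(1+\frac{\abs{g(-\alpha)}}{\beta\alpha^2}\right)q(z).
\]
Outside $\dom g$ we have $q=\infty$. Hence \eqref{eq:H3} holds with a constant $\delta\geq1$. All the quantities in \eqref{eq:H4} are now constants, and the proof is complete.
\end{proof}

We close with two observations on the reach of inequality \eqref{eq:key}.

\begin{remark}
Steps~2 and~3 use \eqref{eq:H1}--\eqref{eq:H4} only through \eqref{eq:key} with a locally bounded $K$, which may therefore replace them in Theorem~\ref{T}. Moreover, the first inequality in \eqref{eq:final} needs neither optimality nor absence of arbitrage. Thus, if $g''(0)<0$, $\gfrak<\infty$, and \eqref{eq:key} holds with $K$ locally bounded, then a predictable $\zeta$ integrates $R$ as soon as $\gfrak(\zeta)\geq0$ and $\gfrak(\zeta/2)\sint A_T<\infty$. This applies, for instance, when $\gfrak(\zeta)\sint A_T<\infty$ and $\zeta$ maximizes $\gfrak$ over a convex constraint set that contains zero.
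\end{remark}

\begin{remark}
For time-constant deterministic $g$ with $g''(0)<0$, inequality \eqref{eq:key} with a constant $K$ is equivalent to RAE. One direction is contained in Steps~1 and~4. Conversely, for $\abs{z}>1$ with $2z\in\dom g$, inequality \eqref{eq:key} and Lemma~\ref{L:secant} give
\[
\abs{g(2z)}\leq2\abs{g(z)}+\bigl(2g(z)-g(2z)\bigr)
\leq(2aK+1)\bigl(2g(z)-g(2z)\bigr)\leq(2aK+1)q(2z),
\]
which implies \eqref{eq:RAE}.
\end{remark}

\end{document}
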